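\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Pcal}{\mathcal P}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gadd}{\mathsf G^{\mathrm{add}}}
\newcommand{\Glog}{\mathsf G^{\mathrm{logit}}}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\Tna}{T_{\mathrm{na}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Hypothesis Testing with Approximate Conditional Queries:\\
Cubic and Exponential Adaptivity Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact conditional queries on $N$ outcomes, fixing all queries in advance
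costs a factor $\Theta(N^2)$ in the worst case. \citet{xu2026} proved this and
left open whether it survives approximate conditioning. We show that it does
not, however small the approximation error, and we find the rates that replace
it. If every response law is within $\delta$ of the true conditional law in
total variation, the worst-case adaptivity gap is $\Theta(2^N)$ for every
$\delta\in(0,1/16]$. Querying all events is then optimal up to a constant
factor. If instead each query may perturb the logits by at most $\delta$, the
gap is $\Theta(N^3)$ for every $\delta\in(0,1]$. Both effects persist when the
non-adaptive tester has an oracle that is $K$ times more accurate. For total
variation errors and small $\delta$, we determine the gap up to constant
factors for every integer $1\le K<N$. It is polynomial exactly when
$K=\Omega(N/\log N)$. For logit errors, it stays cubic up to logarithmic
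factors for every fixed $K<3/2$.
\end{abstract}

\section{Introduction}

An evaluator who picks each test after seeing the earlier answers can follow
exponentially many paths. A fixed test suite must serve all of them at once.
\citet{xu2026} showed that this costs little when a test selects an event
$A\subseteq[N]$ and returns a sample from an unknown distribution conditioned
on $A$. Samples from random pairs can then be reassembled into a sample from
any event. As a result, the \emph{adaptivity gap}, the largest ratio between the
non-adaptive and adaptive query complexities of a testing problem, is
$\Theta(N^2)$. The naive bound, obtained by querying every event, is $O(2^N)$.

The reassembly relies on exact conditioning. A prompt that narrows the range of
answers will usually also disturb their relative probabilities.
\citet[Section~6]{xu2026} points this out and leaves open whether an interface
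that is close to exact conditioning obeys the same bounds.

We study two notions of closeness. Under \emph{additive} errors, each response
law lies within $\delta$ of the true conditional law in total variation. Under
\emph{logit} errors, each query may change the log-odds between any two of its
outcomes by at most $\delta$. A tester must succeed for every interface that
meets the guarantee. We ask two questions. What is the adaptivity gap when
$\delta>0$? And how much of it can be removed by giving the non-adaptive tester
an interface that is $K$ times more accurate than that of its adaptive
competitor?

Conditional sampling was introduced by \citet{cfgm2013} and \citet{crs2015}.
With an exact oracle, uniformity, identity and equivalence testing need only
$\widetilde O(\log N)$ non-adaptive queries at fixed accuracy
\citep{kt2019,kamath2026}. \citet{chier2026} learn all conditional laws to fixed
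accuracy from $\widetilde O(N^2)$ non-adaptive exact queries. They also show
that additive errors on pairs can grow by a factor of order $N$ on larger
events. That observation is the closest precursor of our additive lower bound,
but it concerns pair queries only. Testing under contamination with a single
source of samples goes back to \citet{huber1965}; see \citet{vpj2026} for recent
sample complexity bounds. For approximate conditional queries, we know of no
earlier bounds on the gap beyond the $\Omega(N^2)$ implied by the example of
\citet{xu2026} and the naive $O(2^N)$.

We prove the following results at any fixed error probability.
\begin{itemize}
\item \textbf{Additive errors give an exponential gap.}
For every $\delta\in(0,1/16]$ the gap is $\Theta(2^N)$. At constant $\delta$,
one problem needs $O(N^2)$ adaptive queries and $\Omega(N^22^N)$ non-adaptive
queries.

\item \textbf{A tight trade-off between accuracy and interaction.}
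For every integer $1\le K<N$ and all $0<\delta\le N^{-3}/16$, the additive gap is
within constant factors of
\begin{equation}
\Gamma(N,K):=\sum_{j=1}^{\lfloor (N-1)/K\rfloor}\gamma_j,
\qquad
\gamma_j:=\binom{N}{j+1}\Big/\binom{Kj-1}{j-1}.
\label{eq:gamma}
\end{equation}
This equals $2^N-N-1$ at $K=1$ and $\binom N2$ at $K=N-1$. For large $K$ it is
$\exp((1+o(1))N/(eK))$ up to a factor $O(N^2)$
(Corollary~\ref{cor:add-upper}, Theorem~\ref{thm:add-lower} and
Lemma~\ref{lem:gamma}).

\item \textbf{Logit errors give a cubic gap.}
For every $\delta\in(0,1]$ the gap is $\Theta(N^3)$, and pair queries attain the
upper bound. For every fixed $K<3/2$ the gap is still $\Omega(N^3/\log^2N)$
(Theorems~\ref{thm:logit-upper} and~\ref{thm:logit-lower}).
\end{itemize}

The quadratic rate is therefore a property of exact conditioning. Once
$\delta>0$, the order of the gap depends on the kind of error and not on its
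size.

\section{Problem Setup}

\paragraph{Interfaces.}
Let $P$ be a full-support distribution on $[N]$, and write $P_A=P(\cdot\mid A)$.
An \emph{interface} is a family $Q=(Q_A)$ that assigns to each nonempty
$A\subseteq[N]$ a distribution on $A$. A query $A$ returns an independent sample
from $Q_A$. We call $Q$ a \emph{$\delta$-interface of $P$}
\begin{itemize}
\item in the \emph{additive model} if $\TV(Q_A,P_A)\le\delta$ for every $A$;
\item in the \emph{logit model} if, for every $A$, we have
$Q_A(x)\propto P(x)e^{\xi_A(x)}$ on $A$ for some $\xi_A:A\to\mathbb R$ with
$\osc\xi_A:=\max\xi_A-\min\xi_A\le\delta$.
\end{itemize}
We often specify $P$ by positive weights and leave the normalization implicit.

\paragraph{Testers and the adaptivity gap.}
A problem consists of two nonempty classes $\Pcal_0,\Pcal_1$ of full-support
distributions. Testers may be randomized. A non-adaptive tester selects all its
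queries before it sees a response. Fix $\eps\in(0,1/2)$. Let $\Tad(\delta)$ be
the least query budget with which an adaptive tester outputs $b$ with
probability at least $1-\eps$, for both labels $b$, every $P\in\Pcal_b$ and
every $\delta$-interface of $P$. Define $\Tna(\delta)$ in the same way for
non-adaptive testers. Both quantities are at least one. For $K\ge1$, set
\[
\mathsf G_{N,K}(\delta):=
\sup_{(\Pcal_0,\Pcal_1):\ \Tad(K\delta)<\infty}
\frac{\Tna(\delta)}{\Tad(K\delta)}.
\]
We write $\Gadd$ and $\Glog$ for the two models. The ordinary adaptivity gap is
the case $K=1$, and exact conditioning is the case $\delta=0$. Logarithms are
natural. Implicit constants depend only on the parameters shown as subscripts.
In particular, they never depend on $\delta$.

\section{Non-Adaptive Simulation under Additive Errors}

The simulator of \citet{xu2026} builds a response to $A$ out of pair samples.
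When the pairs have error $\delta$, its error bound is $(|A|-1)\delta$. We use
its output as a starting point and refine it with samples from progressively
larger subsets of $A$. Larger subsets reduce the error, but a subset chosen in
advance is less likely to lie inside $A$. The quantity $\Gamma(N,K)$ measures
the resulting cost.

\begin{theorem}[Simulation of approximate interfaces]
\label{thm:simulation}
Let $1\le K<N$ be an integer, $T\ge1$ and $\rho\in(0,1)$. There is a
non-adaptive procedure with $O(\Gamma(N,K)(T+\log(1/\rho)))$ queries that has
the following property. For every additive $\delta$-interface $Q$ of $P$, there
is an additive $K\delta$-interface $\widetilde Q$ of $P$ such that the
procedure, run on $Q$, reproduces the transcript of any $T$-query adaptive
policy on $\widetilde Q$ within total variation $\rho$.
\end{theorem}

\paragraph{Construction.}
Let $J=\lfloor(N-1)/K\rfloor$. For $1\le i\le\min\{J+2,N-1\}$, \emph{stream $i$}
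consists of independent uniform $(i+1)$-subsets of $[N]$ and their responses.
We treat the streams as infinite until Step~4.

Suppose the policy queries $A$, and put $n=|A|-1$. Singletons need no samples,
so assume $n\ge1$. For $1\le i\le n$, define a Markov kernel $R_i$ on $A$. From
state $x$, it draws a uniform $(i+1)$-set $B$ with $x\in B\subseteq A$ and moves
to a sample from $Q_B$. One step of $R_i$ is implemented by reading stream $i$
up to its next such set. Put $q=\lfloor n/K\rfloor$. Let $\ell=1$ if $n\le K$,
and $\ell=\min\{q+2,n\}$ otherwise. The simulator proceeds as follows.
\begin{enumerate}
\item Draw a state from the stationary law $\nu_1$ of $R_1$, using stream $1$.
\item For $i=2,\dots,\ell$, apply $m_i=\lceil2n/i\rceil$ steps of $R_i$. Call the
resulting law $\nu_i$.
\item Return the final state. Its law is $\widetilde Q_A:=\nu_\ell$.
\end{enumerate}

\paragraph{Step 1: each kernel contracts toward $P_A$.}
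We claim that every law $\nu$ on $A$ satisfies
\begin{equation}
\TV(\nu R_i,P_A)\le\Bigl(1-\frac in\Bigr)\TV(\nu,P_A)+\delta.
\label{eq:contract}
\end{equation}
If $Q$ is exact, then
$P(x)R_i(x,y)=\binom ni^{-1}\sum_{B\ni x,y}P(x)P(y)/P(B)$ is symmetric in $x,y$,
so $R_i$ preserves $P_A$. Passing to a $\delta$-interface moves each row of
$R_i$ by at most $\delta$. Hence $\TV(P_AR_i,P_A)\le\delta$. The laws of $B$
from two different states share mass $\binom{n-1}{i-1}/\binom ni=i/n$. Thus
$R_i$ contracts total variation by the factor $1-i/n$, and
\eqref{eq:contract} follows from the triangle inequality. In particular,
$\nu_1$ is unique and $\TV(\nu_1,P_A)\le n\delta$.

The kernel $R_i$ is a without-replacement form of iterated importance
resampling \citep{alv2018}, and \eqref{eq:contract} is a standard type of
perturbation bound \citep{mitrophanov2005}.

\paragraph{Step 2: the final error is at most $K\delta$.}
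Write $a_i=\TV(\nu_i,P_A)$. Iterating \eqref{eq:contract} gives
\[
a_i\le\theta_i a_{i-1}+(1-\theta_i)\frac{n\delta}{i},
\qquad \theta_i=(1-i/n)^{m_i}\le\frac14.
\]
It follows that $a_i\le n\delta/(i-1)$ for $i\ge2$. This is immediate for $i=2$.
For $i\ge3$ it follows by induction from
\[
\frac{\theta_i}{i-2}+\frac{1-\theta_i}{i}
\le\frac1i+\frac1{2i(i-2)}\le\frac1{i-1}.
\]
If $n\le K$, then $a_1\le K\delta$. If $\ell=q+2$, then
$a_\ell\le n\delta/(q+1)\le K\delta$. If $\ell=n\ge2$, then $\theta_\ell=0$ and
$a_\ell\le\delta$. So $\widetilde Q$ is a $K\delta$-interface of $P$.

\paragraph{Step 3: the cost of one response.}
We sample $\nu_1$ by coupling from the past \citep{pw1996}, in the pairwise form
of \citet{fkt2022} and \citet{xu2026}. We recall Xu's argument, since it applies
to any interface. An entry $(E,Y)$ of stream $1$ defines a map $\Phi:A\to A$
that sends $x$ to $Y$ if $x\in E\subseteq A$ and fixes $x$ otherwise. Its
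transition kernel is a mixture of $R_1$ and the identity, so it preserves
$\nu_1$. Read entries until $\Phi_1\circ\dots\circ\Phi_s$ is constant. Composing
further maps on the right leaves the constant unchanged, so it has law $\nu_1$.
For fixed $s$, reversing the maps preserves their joint law. In the reversed
order, an image of size $k$ shrinks by one exactly when $E$ lies inside it,
which has probability $\binom k2/\binom N2$. The number of entries read is
therefore distributed as a sum of independent geometric variables with total
mean below $2\binom N2=2\gamma_1$.

A step of $R_i$ reads a geometric number of entries with mean
$\binom N{i+1}/\binom ni$, whatever the current state. Since $m_i\le3n/i$, the
expected number of entries read from stream $i\ge2$ is at most
\[
\frac{3\binom N{i+1}}{\binom{n-1}{i-1}}=3\gamma_i\sigma_i,
\qquad
\sigma_i:=\prod_{t=1}^{i-1}\frac{Ki-t}{n-t}.
\]
For $2\le i\le q$ we have $\sigma_i\le(i/q)^{i-1}$. This is at most $2^{1-i}$
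when $i\le q/2$, and at most $e^{-(q-i)/4}$ when $i>q/2$. These terms sum to at
most $7$. An index $i\in\{q+1,q+2\}$ with $2\le i\le\ell$ occurs only if
$2\le K<n$. In that case $Ki-n\le2K$, $K(i-1)\le2n$, and
$n-t\ge\max\{1,n/2-1\}\ge n/4$. Hence $\sigma_i\le(1+8K/n)^{i-1}\le e^{16}$.

Let $U$ be the sum over $i$ of the number of entries read from stream $i$
divided by $\gamma_i$. We have shown that $U$ is distributed as a positive
combination of independent geometric variables, with $\mathbb EU\le C_0$ for an
absolute constant $C_0$. A geometric variable $G$ satisfies
$\mathbb Ee^{sG}\le(1-s\,\mathbb EG)^{-1}$ for $0\le s<1/\mathbb EG$. Multiplying
these bounds gives $\mathbb Ee^{U/(2C_0)}\le2$.

\paragraph{Step 4: from one response to the transcript.}
Each stream is read up to a stopping time, so the unread entries are fresh in
every round. With infinite streams, the transcript is thus exactly that of the
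policy on $\widetilde Q$. The bound of Step~3 holds conditionally on the past.
Markov's inequality then gives
\[
\Pr\bigl[U_1+\dots+U_T>2C_0(T+\log(1/\rho))\bigr]\le2^Te^{-T}\rho\le\rho.
\]
Truncate stream $i$ after $\lfloor2C_0\gamma_i(T+\log(1/\rho))\rfloor$ entries.
With probability at least $1-\rho$, no stream runs out. Lemma~\ref{lem:gamma}
gives $\gamma_{J+2}\le\gamma_{J+1}\le\gamma_J$, so the total length is at most
$6C_0\Gamma(N,K)(T+\log(1/\rho))$. This proves Theorem~\ref{thm:simulation}.

\begin{corollary}[Upper bound on the additive gap]
\label{cor:add-upper}
For all $\delta\ge0$ and all integers $1\le K<N$,
$\Gadd_{N,K}(\delta)=O_\eps(\Gamma(N,K))$.
\end{corollary}

To see this, reduce the error of an optimal adaptive tester to $\eps/2$ by a
majority vote over $O_\eps(1)$ runs, and simulate it with $\rho=\eps/2$.

\section{A Matching Exponential Lower Bound}

We spread the signal over many light atoms, which must be compared together
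with one anchor. If a query contains too few of them, the interface can cancel
the signal completely. If it contains a single heavy decoy, the interface can
cancel the signal as well. A useful query must therefore be large and must miss
every decoy. Comparing one atom with a set of lighter ones is a familiar
algorithmic device \citep{fjops2015,kamath2026}. Here it is the only source of
information.

\begin{theorem}[Matching lower bound]
\label{thm:add-lower}
Let $N\ge8$, let $1\le K<N$ be an integer, and suppose $0<K\delta\le1/16$.
\begin{enumerate}
\item[(a)] If $K=1$ or $\delta\le N^{-3}/16$, then
$\Gadd_{N,K}(\delta)=\Theta_\eps(\Gamma(N,K))$. In particular,
$\Gadd_{N,1}(\delta)=\Theta_\eps(2^N)$.
\item[(b)] In all cases,
$\Gadd_{N,K}(\delta)=\Omega_\eps\bigl(2^{N/(4K)}/(N\log N)\bigr)$.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:gamma} gives $\Gamma(N,K)\le\binom N2e^{N/K}$. With
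Corollary~\ref{cor:add-upper} and part~(b), this shows that the gap is
polynomial in $N$ exactly when $K=\Omega(N/\log N)$.

If $N<100K$, both lower bounds follow from a gap of $\Omega_\eps(N^2)$. For
every $N\ge8$, \citet[Theorem~5.1]{xu2026} gives a problem that needs
$\Omega_\eps(N^2)$ non-adaptive queries to the exact interface. It is solved
adaptively by three majority votes, in each of which the correct answer has
probability $3/4$. These votes tolerate additive error $1/16$, so
$\Tad(K\delta)=O_\eps(1)$ for that problem. From now on we assume $N\ge100K$.

\paragraph{Construction of the hard family.}
An instance has a threshold $j$, an anchor $h\in[N]$, and a set
$S\subseteq[N]\setminus\{h\}$ of $n$ light atoms. The other atoms are decoys.
For part~(a), we take
\[
n=Kj,\qquad
j_-:=\Bigl\lfloor\frac N{10K}\Bigr\rfloor\le j\le
j_+:=\Bigl\lfloor\frac{3N}{4K}\Bigr\rfloor.
\]
For part~(b), we take $n=2Kj$ and $j=\lfloor(N-1)/(4K)\rfloor$. Each decoy has
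weight $2/\delta$ and the anchor has weight $1$. Under label $b$, each light
atom has weight $\eta_b$, where
\[
\eta_0=\frac{\delta}{4N^2},
\qquad
\eta_1=\frac{2\delta}{(1-2\delta)(j-1/2)}\le\frac{5\delta}{j}.
\]
The class $\Pcal_b$ contains these distributions for all choices of $(j,h,S)$.

Consider an exact query made of $h$ and $i$ light atoms. Under label $0$, it
returns a light atom with probability at most $\delta/(4N)$. Under label $1$,
this probability is $p(i)=i\eta_1/(1+i\eta_1)$. We chose $\eta_1$ so that
$p(j-1/2)=2\delta$.

\paragraph{Step 1: the adaptive tester.}
Under any $K\delta$-interface, an atom wins a pair query against an atom of
equal weight with probability at most $9/16$. It wins against a lighter atom
with probability at least $2/3$. So $O_\eps(\log N)$ queries compare two atoms
with error at most $\eps/(6N)$. Compare each atom with one representative of
each weight found so far. This identifies $(j,h,S)$ with $O_\eps(N\log N)$
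queries and error at most $\eps/2$.

The tester then queries $\{h\}\cup S$ repeatedly. In part~(a) we have
$(K-1)j\delta\le1/16$, so
\[
p(Kj)=\frac{2K\delta j}{j-\frac12+\delta+2(K-1)j\delta}
\ge2K\delta\Bigl(1+\frac1{4j}\Bigr).
\]
A light response therefore has probability at least $K\delta(1+1/(2j))$ under
label $1$, and at most $K\delta(1+1/(4j))$ under label $0$. By Chebyshev's
inequality, $O_\eps(j^2/(K\delta))$ queries separate the two cases. Since
$K^3\delta\le1$ in part~(a),
\begin{equation}
\Tad(K\delta)=O_\eps\Bigl(N\log N+\frac{N^2}{K^3\delta}\Bigr)
=O_\eps\Bigl(\frac{N^2}{K^3\delta}\Bigr).
\label{eq:add-ad}
\end{equation}
In part~(b) we have $n\eta_1\ge4K\delta$, so $p(n)\ge3K\delta$. The two
probabilities are then at least $2K\delta$ and at most $5K\delta/4$. Hence
$\Tad(K\delta)=O_\eps(N\log N+1/\delta)$.

\paragraph{Step 2: an interface that hides the label.}
Define a $\delta$-interface for each instance as follows. A query that contains
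a decoy returns one of its decoys uniformly at random. The non-decoys have total
weight at most $2$, so the error is at most $\delta$. The query $\{h\}$ and the
subsets of $S$ are answered exactly. None of these answers depends on $b$.

A query made of $h$ and $i\ge1$ light atoms returns a uniform one of those light
atoms with probability $\pi_b(i)$, and returns $h$ otherwise. We set
\[
\pi_0(i)=\delta,\qquad \pi_1(i)=\max\{\delta,\,p(i)-\delta\}.
\]
Both values are within $\delta$ of the exact probabilities, and they coincide
when $i<j$. For $i\ge j$, their difference is
$p(i)-p(j-1/2)\le(i-j+1)\eta_1$. The KL divergence of the label-$1$ response
from the label-$0$ response is then at most
\begin{equation}
\frac{(\pi_1(i)-\delta)^2}{\delta(1-\delta)}\le\frac{27\delta\,(i-j+1)^2}{j^2}.
\label{eq:add-kl}
\end{equation}

\paragraph{Step 3: a fixed query is rarely useful.}
Given $j$, draw $(h,S)$ uniformly. A fixed set of size $i+1$ consists of $h$ and
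$i$ light atoms with probability
\[
w_{n,i}=\frac{\binom ni}{\binom N{i+1}}
=\frac{i+1}{N}\prod_{t=0}^{i-1}\frac{n-t}{N-1-t}.
\]
In part~(a) we have $w_{Kj,j}=K/\gamma_j$ and $n\le\frac45(N-1)$. Thus
\[
w_{Kj,i}\le\frac K{\gamma_j}\,(i-j+1)\Bigl(\frac45\Bigr)^{i-j}
\qquad(i\ge j).
\]
Draw $j$ with probability $\gamma_j/\Gamma'$, where
$\Gamma'=\sum_{j=j_-}^{j_+}\gamma_j$. Lemma~\ref{lem:gamma} gives
$\Gamma'\ge\Gamma(N,K)/10$. By \eqref{eq:add-kl}, the expected divergence of any
fixed query is at most
\begin{equation}
\frac{27K\delta}{\Gamma'j_-^2}\sum_{t\ge0}(t+1)^3\Bigl(\frac45\Bigr)^t
=O\Bigl(\frac{K^3\delta}{N^2\,\Gamma(N,K)}\Bigr).
\label{eq:add-avg}
\end{equation}
In part~(b) we have $n\le(N-1)/2$, so $w_{n,i}\le2^{-i}$. The expected
divergence is then $O(\delta2^{-j})$.

\paragraph{Step 4: the non-adaptive lower bound.}
The queries of a non-adaptive tester are independent of $(j,h,S)$. By the chain
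rule, the divergence between its two transcript laws, averaged over instances,
is at most $T$ times the bound of Step~3. If the tester has error at most
$\eps$, Pinsker's inequality makes this divergence at least $2(1-2\eps)^2$ for
every instance. In part~(a), \eqref{eq:add-avg} therefore gives
\[
\Tna(\delta)=\Omega_\eps\Bigl(\Gamma(N,K)\,\frac{N^2}{K^3\delta}\Bigr).
\]
Dividing by \eqref{eq:add-ad} and using Corollary~\ref{cor:add-upper}
proves~(a). In part~(b) we get $\Tna(\delta)=\Omega_\eps(2^j/\delta)$ with
$j\ge N/(4K)-1$. This completes the proof of Theorem~\ref{thm:add-lower}.

\section{A Cubic Upper Bound under Logit Errors}

Logit errors cannot cancel a large relative change in a rare response, so the
preceding construction no longer applies. We show that whenever some event
separates two hypotheses despite the errors, the pairs through a single atom
separate them too.

\begin{theorem}[Cubic upper bound]
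\label{thm:logit-upper}
In the logit model, for every $\delta>0$ and every problem,
$\Tna(\delta)=O_\eps(N^3\,\Tad(\delta))$, using pair queries only. Hence
$\Glog_{N,K}(\delta)=O_\eps(N^3)$ for all $K\ge1$.
\end{theorem}

Let $d(\nu,\nu')$ be the sine of the angle between the vectors $\sqrt\nu$ and
$\sqrt{\nu'}$, so that $d^2=1-(\sum_x\sqrt{\nu(x)\nu'(x)})^2$. We use the
standard facts that $d$ is a metric and that $\TV^2\le d^2\le\KL$. For two
distributions $P,P'$, let $\Dcal_A$ be the minimum of $d(Q_A,Q'_A)^2$ over
$\delta$-interfaces $Q$ of $P$ and $Q'$ of $P'$.

\paragraph{Step 1: stars of pairs control every event.}
We claim that every $A$ satisfies
\begin{equation}
\Dcal_A\le4\max_{i\in[N]}\sum_{x\ne i}\Dcal_{\{i,x\}}.
\label{eq:star}
\end{equation}
For $x\in A$, put $u_x=\sqrt{P(x)}$ and $v_x=\sqrt{P'(x)}$. Let
$\kappa=e^{\delta/2}$. Up to normalization, a $\delta$-interface multiplies each
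of these numbers by a factor in $[1,\kappa]$. For $t>0$, define
\[
f_+(t)=\max\{\kappa v_x:u_x/v_x>t\kappa\},
\qquad
f_-(t)=\max\{v_x:u_x/v_x\le t/\kappa\},
\]
with $\max\varnothing=0$. These are right-continuous step functions. For small
$t$ we have $f_+>f_-$, and for large $t$ we have $f_+=0$. Fix the least $t$ with
$f_+(t)\le f_-(t)$, and set
\[
A_+=\{x\in A:u_x/v_x\ge t\kappa\},\qquad A_-=\{x\in A:u_x/v_x\le t/\kappa\}.
\]
Multiply $v_x$ by $\kappa$ on $A_+$ and $u_x$ by $\kappa$ on $A_-$. At every
other atom, multiply one of the two by a factor in $[1,\kappa]$ so that their
ratio becomes $t$. Call the new vectors $\tilde u,\tilde v$, and put
$t_x=\tilde u_x/\tilde v_x$. Then $t_x\ge t$ on $A_+$, $t_x\le t$ on $A_-$, and
\begin{equation}
\Dcal_A\le\frac{\|\tilde u-t\tilde v\|^2}{\|\tilde u\|^2}
=\sum_{x\in A}\frac{\tilde v_x^2(t_x-t)^2}{\|\tilde u\|^2}.
\label{eq:residual}
\end{equation}

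Consider a pair $\{i,x\}$ with one atom in each of $A_+$ and $A_-$. Our choice
moves the log-odds of $P$ and $P'$ on this pair toward each other, each by the
full amount $\delta$, without reversing their order. It therefore attains
$\Dcal_{\{i,x\}}$. If also $\tilde v_i\ge\tilde v_x$, then
\begin{equation}
\Dcal_{\{i,x\}}
=\frac{\tilde v_i^2\tilde v_x^2(t_x-t_i)^2}
{(\tilde u_i^2+\tilde u_x^2)(\tilde v_i^2+\tilde v_x^2)}
\ge\frac{\tilde v_x^2(t_x-t)^2}{2\|\tilde u\|^2}.
\label{eq:pair}
\end{equation}
If some atom has $t_x>t$, the inequality $f_+(t)\le f_-(t)$ supplies one
$i\in A_-$ with $\tilde v_i\ge\tilde v_x$ for all such $x$. By minimality of
$t$, the left limits satisfy $f_+(t-)>f_-(t-)$. This supplies one $i'\in A_+$
with $\tilde v_{i'}\ge\tilde v_x$ whenever $t_x<t$. Bounding the terms of
\eqref{eq:residual} by \eqref{eq:pair}, with centers $i$ and $i'$, proves
\eqref{eq:star}.

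\paragraph{Step 2: an adaptive tester forces separation.}
Let $T=\Tad(\delta)<\infty$, $P\in\Pcal_0$ and $P'\in\Pcal_1$. Choose interfaces
that attain $\Dcal_A$ for every $A$, and put $\Dcal=\max_A\Dcal_A$. By induction
on the rounds, the two transcript laws have Bhattacharyya coefficient at least
$(1-\Dcal)^{T/2}$. Their squared total variation is thus at most $T\Dcal$.
Correctness of the tester gives $\Dcal\ge(1-2\eps)^2/T$.

\paragraph{Step 3: the non-adaptive tester.}
Set $\beta=(1-2\eps)^2/(20T)$. Query every pair
$n=\lceil(2/\beta)(2N+\log(1/\eps))\rceil$ times, and let $\widehat Q_{\{i,x\}}$
be the empirical laws. Say that label $b$ \emph{fits} if some $\delta$-interface
$Q$ of some $P\in\Pcal_b$ satisfies
\[
\max_i\sum_{x\ne i}d\bigl(\widehat Q_{\{i,x\}},Q_{\{i,x\}}\bigr)^2\le\beta.
\]
The tester outputs a label that fits, if there is one. If both labels fit, the
triangle inequality and \eqref{eq:star} give $\Dcal\le16\beta$ for the two
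witnesses. This contradicts Step~2.

It remains to show that the true label fits. For the true interface, the
Chernoff bound gives
$\Pr[n\KL(\widehat Q_{\{i,x\}}\|Q_{\{i,x\}})\ge s]\le2e^{-s}$. Hence
$\mathbb Ee^{nd^2/2}\le3$ for each pair. By independence, Markov's inequality
and a union bound over $i$, the true label fails to fit with probability at most
$N3^Ne^{-n\beta/2}\le\eps$. The tester uses $\binom N2n=O_\eps(N^3T)$ queries,
which proves Theorem~\ref{thm:logit-upper}.

\section{A Matching Cubic Lower Bound}

The tester above spends an extra factor $N$ because it fits all parameters at
once. We construct a problem in which this cannot be avoided. The label is
determined by a hidden codeword of length $\Theta(N)$, which is stored twice.
The first copy lets an adaptive tester exclude one symbol in each position.
This leaves a constant number of candidates, and the second copy lets it decide
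between them cheaply. A non-adaptive tester can read the first copy only
through queries that contain four suitably placed atoms. Without the list of
candidates, it must learn a constant fraction of the codeword.

\begin{theorem}[Cubic lower bound]
\label{thm:logit-lower}
Let $0<\delta\le1$. For all sufficiently large $N$,
\[
\Glog_{N,1}(\delta)=\Theta_\eps(N^3).
\]
For every fixed $K\in(1,3/2)$ and all $N$ sufficiently large in terms of $K$,
\[
\Glog_{N,K}(\delta)=\Omega_{\eps,K}\Bigl(\frac{N^3}{1+\delta^2\log^2N}\Bigr).
\]
\end{theorem}

We need the following codes. Appendix~\ref{app:codes} proves that they exist.

\begin{lemma}[Codes]
\label{lem:codes}
For each prime $r\ge5$ there are $\alpha>0$ and $L$ such that, for all large
$m$, some nonempty sets $C_0,C_1\subseteq\mathbb F_r^m$ satisfy the following.
\begin{enumerate}
\item[(C1)] For each $b$, any set of at most $\alpha m$ coordinates of a uniform
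word of $C_b$ is uniformly distributed.
\item[(C2)] For all $z\in C_0$ and $z'\in C_1$, at least $m/(2r)$ positions $g$
have $z_g=0\ne z'_g$.
\item[(C3)] For each $y\in\mathbb F_r^m$, at most $L$ words of $C_0\cup C_1$
agree with $y$ in $m/(2r)$ positions or fewer.
\end{enumerate}
\end{lemma}

Property (C3) is an error-tolerant form of list decoding for the $q/(q-1)$
channel \citep{elias1988,br2018}. Property (C1) is the dual-distance condition
often used in query lower bounds \citep{bhr2005}.

\paragraph{Construction of the hard family.}
Fix $K\in[1,3/2)$ and a prime $r\ge5$ with $c_K:=\frac32(1-1/r)-K>0$. For a
margin $\mu\in(0,c_K\delta]$, to be chosen at the end, put
\[
\lambda=\frac r{r-1}(K\delta+\mu)\le\frac32\delta,
\qquad
\tau=2(K-1)\delta+\mu\le\delta.
\]
For symbols $a$ and indices $i$ in $\{0,\dots,r-1\}$, define the sawtooth
\[
\theta^a(i)=\frac\lambda r\bigl((i-a)\bmod r\bigr).
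\]
Let $m=\lfloor(N/2-1)/(r+1)\rfloor$. A \emph{layout} is a partition of $[N]$
into a set $S$ of $m$ light atoms, an anchor $h$, groups $G_1,\dots,G_m$ of size
$r$, and a set $D$ of at least $N/2$ decoys. Within each part, atoms are
numbered in their natural order. A layout, a label $b$ and a word $z\in C_b$
determine the following weights.

\begin{center}
\begin{tabular}{lcl}
\hline
Atom & Tier & Weight\\
\hline
light atom $g\in[m]$ & $0$ &
$m^{-2}\exp\bigl((-1)^b\delta+\tau\mathbf 1\{z_g=0\}\bigr)$\\
anchor $h$ & $0$ & $1$\\
atom $i$ of $G_g$ & $g$ & $W^g\exp\bigl(\theta^{z_g}(i)\bigr)$\\
decoy & $m+1$ & $W^{m+1}$\\
\hline
\end{tabular}
\end{center}

The class $\Pcal_b$ contains these distributions for all layouts and all
$z\in C_b$. The number $W\ge m^2$ is fixed in Step~5. Widely separated tiers are
also used in the learning lower bounds of \citet{chier2026}.

\paragraph{Step 1: the adaptive tester finds a short list.}
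Consider any $K\delta$-interface. The log-odds of a pair query are at most $3$
in absolute value within a part. Across parts they are at least $4$ in favor of
the heavier part, once $m$ is large. Merge sort with $O_\eps(\log N)$
repetitions per comparison therefore recovers the layout. It uses
$O_\eps(N\log^2N)$ queries and fails with probability at most $\eps/3$.

Next, query each full group $G_g$ repeatedly, and let $y_g$ be the index of its
most frequent response. With $a=z_g$ and indices taken modulo $r$,
\[
\theta^a(a-1)-\theta^a(a)=K\delta+\mu.
\]
So atom $a-1$ is at least $e^\mu$ times as likely as atom $a$, whatever the
interface does. Every atom of the group has probability at least $e^{-3}/r$.
Hence $O_{\eps,r}(\mu^{-2})$ queries per group give
$\Pr[y_g=z_g]\le\eps/(6r)$. By Markov's inequality, $y$ and $z$ agree in at most
$m/(2r)$ positions with probability at least $1-\eps/3$. By (C3), the tester
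then has a list of at most $L$ words that contains $z$.

\paragraph{Step 2: the adaptive tester decides within the list.}
For each $z^0\in C_0$ and $z^1\in C_1$ in the list, play the following match.
Let $F$ be the set of light atoms $g$ with $z^0_g=0\ne z^1_g$, and query
$\{h\}\cup F$. The odds of a light response are
\[
\text{at least }\ \frac{|F|}{m^2}e^{(K-1)\delta+\mu}\ \text{ if }z=z^0,
\qquad
\text{at most }\ \frac{|F|}{m^2}e^{(K-1)\delta}\ \text{ if }z=z^1.
\]
By (C2), the corresponding probabilities are $\Theta_r(1/m)$ and differ by
$\Omega_r(\mu/m)$. Decide the match by thresholding the number of light
responses in $O_{\eps,r}(m/\mu^2)$ queries. With probability at least
$1-\eps/3$, the true word wins all its matches, and then no word of the other
label does. The tester outputs the label of an undefeated word. Thus, for every
$W\ge m^2$,
\begin{equation}
\Tad(K\delta)=O_{\eps,K}\bigl(N\log^2N+N/\mu^2\bigr).
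\label{eq:logit-ad}
\end{equation}

\paragraph{Step 3: an interface that hides the codeword.}
We now define a $\delta$-interface. For a query $A$, let $B$ be its intersection
with the highest tier that it meets. We specify $\xi_A$ on $B$ and extend it to
$A$ without increasing its oscillation. As $W\to\infty$, the response law
converges to a law on $B$. We analyze these limiting laws first.

If $B\subseteq D$, the response is uniform on $B$. If $B\subseteq S$, we make it
uniform, which needs oscillation at most $\tau\le\delta$. If $h\in B$, we cancel
the factor $\exp((-1)^b\delta)$ on the light atoms. Light atom $g$ then has
weight $m^{-2}\exp(\tau\mathbf 1\{z_g=0\})$ relative to $h$.

Suppose finally that $B\subseteq G_g$ has indices $i_0<\dots<i_{k-1}$, and let
$a=z_g$. Decompose the sawtooth as
\[
\theta^a(i_t)=
\underbrace{\lambda\Bigl(\frac{i_t}r-\frac tk\Bigr)}_{\phi(t)}
+\underbrace{\lambda\Bigl(\frac tk+\mathbf 1\{i_t<a\}-\frac ar\Bigr)}_{\psi^a(t)}.
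\]
The term $\phi$ does not depend on $a$. The numbers $t/k+\mathbf 1\{i_t<a\}$ are
$k$ consecutive multiples of $1/k$, so $\osc\psi^a=\lambda(1-1/k)$. Take
$\xi_A=-c\,\psi^a$ with the largest $c\in[0,1]$ for which
$\osc\xi_A\le\delta$. The part of the logits that still depends on $a$ has
oscillation $\max\{0,\lambda(1-1/k)-\delta\}$. This is zero for $k\le3$, since
$\lambda\le3\delta/2$. For all $k\le r$ it is at most $(K-1)\delta+\mu\le\tau$.
Thus the response does not depend on $z_g$ when $k\le3$. When $k\ge4$, the
log-likelihood ratio between two symbols has oscillation at most $2\tau$. By
Hoeffding's lemma, their KL divergence is at most $\tau^2$.

\paragraph{Step 4: each position leaks little information.}
Draw the layout and $b$ uniformly and independently, and draw $z$ uniformly from
$C_b$. To bound the average error, it suffices to consider a deterministic list
of $T$ queries.

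We generate the responses with $h\in B$ by a race. Draw an exponential time with
mean one. Up to that time, run an independent Poisson process for each light
atom of $B$, with rate equal to its weight relative to $h$. Return the atom with
the earliest point, or $h$ if there is none. This gives the correct response
law. Reveal to the tester the layout and all the exponential times, which we
denote together by $\Xi$. Reveal the Poisson processes as well.

Let $O_g$ consist of the responses with $B\subseteq G_g$ and the Poisson
processes of light atom $g$. The variable $\Xi$ is independent of $(b,z)$. Given
$(\Xi,b,z)$, the variables $O_1,\dots,O_m$ are independent, and the law
$\nu_{g,z_g}$ of $O_g$ depends on $(b,z)$ only through $z_g$. The uniform
responses carry no information. Let $k_g$ count the queries with
$B\subseteq G_g$ and $|B|\ge4$. Let $s_g$ be the total time for which light atom
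$g$ is observed. Poisson processes with rates $\omega,\omega'$ have divergence
at most $(\omega-\omega')^2/\omega'$ per unit time. Since $\tau\le1$, for every
symbol $a$,
\[
\KL(\nu_{g,a}\|\nu_{g,0})\le\tau^2V_g,\qquad V_g:=k_g+3s_g/m^2.
\]

A fixed query $A$ of size $n$ contributes to $\sum_gV_g$ only if it misses $D$.
This has probability at most $2^{-n}$. Given such a $D$, the other
$N'=(r+1)m+1$ atoms are partitioned uniformly. The expected number of groups
that meet $A$ in at least four atoms is then at most
$m\binom r4(n/N')^4\le n^4/m^3$. The expectation of
$|A\cap S|\,\mathbf 1\{h\in A\}$ is at most $m(n/N')^2\le n^2/m$. Therefore
\begin{equation}
\mathbb E\sum_{g=1}^mV_g\le\frac T{m^3}\max_{n\in\mathbb N}2^{-n}(n^4+3n^2)
\le\frac{25T}{m^3}.
\label{eq:leak}
\end{equation}

\paragraph{Step 5: a few positions do not reveal the label.}
Given $\Xi$, let $1-\zeta_g$ be the total mass of the measure
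$\min_a\nu_{g,a}$. Pinsker's inequality gives
\[
\zeta_g\le\sum_a\TV(\nu_{g,a},\nu_{g,0})\le r\tau\sqrt{V_g}.
\]
We can generate $O_g$ from a law that does not depend on $z_g$ with probability
$1-\zeta_g$, and consult $z_g$ only with the remaining probability. Let $I$ be
the set of consulted positions. The pair $(\Xi,I)$ is independent of $(b,z)$,
and all observations are a randomized function of $(\Xi,I,z_I)$. If
$|I|\le\alpha m$, then (C1) makes $z_I$ uniform under both labels. By Markov's
inequality, Cauchy--Schwarz and \eqref{eq:leak}, the total variation between the
observation laws under the two labels is at most
\[
\Pr[|I|>\alpha m]
\le\frac{r\tau}{\alpha m}\sqrt{m\,\mathbb E\sum\nolimits_gV_g}
\le\frac{5r\tau\sqrt T}{\alpha m^2}.
\]
This is below $(1-2\eps)/2$ for all $T\le T_0:=c_{\eps,K}N^4/\tau^2$, where
$c_{\eps,K}>0$ is small enough. There are finitely many instances and queries.
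We can therefore fix $W$ so large that $T_0$ responses differ from their limits
by at most $(1-2\eps)/4$ in total variation. The two transcript laws are then
less than $1-2\eps$ apart, so
\begin{equation}
\Tna(\delta)=\Omega_{\eps,K}(N^4/\tau^2).
\label{eq:logit-na}
\end{equation}

The ratio of \eqref{eq:logit-na} to \eqref{eq:logit-ad} is
$\Omega_{\eps,K}\bigl(N^3(\mu/\tau)^2/(1+\mu^2\log^2N)\bigr)$. For $K=1$ we have
$\tau=\mu$, and we take $\mu=c_1\delta/\log N$. For $K>1$ we take
$\mu=c_K\delta$. With Theorem~\ref{thm:logit-upper}, this proves
Theorem~\ref{thm:logit-lower}.

\section{Scope and Limitations}

An interface in this paper may distort each event differently, but it does not
change over time. Our upper bounds use this assumption. We do not treat
responses that depend on the history of the evaluation.

For $K=1$, both gaps are determined up to constant factors. Two ranges with
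$K>1$ remain open. In the additive model with $\delta>N^{-3}/16$ and
$K\delta\le1/16$, we determine the gap only in the form $\exp(\Theta(N/K))$ up
to polynomial factors. In the logit model, we do not determine the gap for
$K\ge3/2$, where our construction no longer hides the codeword from triples.

All the lower bounds are worst-case statements. They use exponentially large
hypothesis classes, and the logit construction uses atoms whose masses differ by
more than any polynomial factor. Particular testing tasks may have much smaller
gaps.

\subsection*{AI use statement}

The results and text of this paper were produced by an AI system. The proofs
have not been independently reviewed.

\begin{thebibliography}{99}\small

\bibitem[Andrieu et~al.(2018)]{alv2018}
C.~Andrieu, A.~Lee, and M.~Vihola. Uniform ergodicity of the iterated
conditional SMC and geometric ergodicity of particle Gibbs samplers.
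\emph{Bernoulli}, 24(2), 2018.

\bibitem[Ben-Sasson et~al.(2005)]{bhr2005}
E.~Ben-Sasson, P.~Harsha, and S.~Raskhodnikova. Some 3CNF properties are hard to
test. \emph{SIAM Journal on Computing}, 35(1), 2005.

\bibitem[Bhandari and Radhakrishnan(2018)]{br2018}
S.~Bhandari and J.~Radhakrishnan. Bounds on the zero-error list-decoding
capacity of the $q/(q-1)$ channel. arXiv:1802.08396, 2018.

\bibitem[Canonne et~al.(2015)]{crs2015}
C.~Canonne, D.~Ron, and R.~Servedio. Testing probability distributions using
conditional samples. \emph{SIAM Journal on Computing}, 44(3), 2015.

\bibitem[Chakraborty et~al.(2013)]{cfgm2013}
S.~Chakraborty, E.~Fischer, Y.~Goldhirsh, and A.~Matsliah. On the power of
conditional samples in distribution testing. In \emph{ITCS}, 2013.

\bibitem[Chierichetti et~al.(2026)]{chier2026}
F.~Chierichetti, M.~Giacchini, R.~Kumar, S.~Lattanzi, A.~Panconesi, E.~Tani, and
A.~Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423,
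2026.

\bibitem[Elias(1988)]{elias1988}
P.~Elias. Zero error capacity under list decoding. \emph{IEEE Transactions on
Information Theory}, 34(5), 1988.

\bibitem[Falahatgar et~al.(2015)]{fjops2015}
M.~Falahatgar, A.~Jafarpour, A.~Orlitsky, V.~Pichapati, and A.~T. Suresh. Faster
algorithms for testing under conditional sampling. In \emph{COLT}, 2015.

\bibitem[Fotakis et~al.(2022)]{fkt2022}
D.~Fotakis, A.~Kalavasis, and C.~Tzamos. Perfect sampling from pairwise
comparisons. In \emph{NeurIPS}, 2022.

\bibitem[Huber(1965)]{huber1965}
P.~J. Huber. A robust version of the probability ratio test. \emph{Annals of
Mathematical Statistics}, 36(6), 1965.

\bibitem[Kamath(2026)]{kamath2026}
G.~Kamath. Tight bounds for equivalence testing with non-adaptive conditional
samples. arXiv:2610.11145, 2026.

\bibitem[Kamath and Tzamos(2019)]{kt2019}
G.~Kamath and C.~Tzamos. Anaconda: A non-adaptive conditional sampling algorithm
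for distribution testing. In \emph{SODA}, 2019.

\bibitem[Mitrophanov(2005)]{mitrophanov2005}
A.~Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov
chains. \emph{Journal of Applied Probability}, 42(4), 2005.

\bibitem[Propp and Wilson(1996)]{pw1996}
J.~Propp and D.~Wilson. Exact sampling with coupled Markov chains and
applications to statistical mechanics. \emph{Random Structures \& Algorithms},
9, 1996.

\bibitem[Vallinayagam et~al.(2026)]{vpj2026}
S.~Vallinayagam, A.~Pensia, and V.~Jog. On the sample complexity of robust
binary hypothesis testing. arXiv:2605.24741, 2026.

\bibitem[Xu(2026)]{xu2026}
Z.~Xu. Hypothesis testing with conditional queries: Learnability and the value
of interaction. arXiv preprint, August 2026.

\bibitem[Zyablov and Pinsker(1981)]{zp1981}
V.~Zyablov and M.~Pinsker. List concatenated decoding. \emph{Problemy Peredachi
Informatsii}, 17(4), 1981.

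\end{thebibliography}

\appendix

\section{Estimates for the Trade-off Function}

\begin{lemma}
\label{lem:gamma}
Let $1\le K<N$ be an integer, let $J=\lfloor(N-1)/K\rfloor$, and define
$\gamma_j$ and $\Gamma=\Gamma(N,K)$ by \eqref{eq:gamma}.
\begin{enumerate}
\item[(i)] $\gamma_{j+1}\le\gamma_j$ for $j\ge J$, and
$\Gamma\le\binom N2e^{N/K}$.
\item[(ii)] If $N\ge100K$, then $\sum_{j=j_-}^{j_+}\gamma_j\ge\Gamma/10$, where
$j_-=\lfloor N/(10K)\rfloor$ and $j_+=\lfloor3N/(4K)\rfloor$.
\item[(iii)] If $K\ge2$, then $e^{N/(eK)-1}\le\Gamma\le N^2e^{N/(e(K-1))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma_j=0$ for $j\ge N$. For $1\le j<N$, the identity
$\binom{Kj}j=K\binom{Kj-1}{j-1}$ gives
\[
\frac{\gamma_{j+1}}{\gamma_j}=\frac{N-j-1}{K(j+2)\,\Pi_j},
\qquad
\Pi_j:=\prod_{t=0}^{j-1}\Bigl(1+\frac{K-1}{Kj-t}\Bigr).
\]
Since $(K-1)j<Kj-t\le Kj$, we have $2-1/K\le\Pi_j\le e$.

(i) The ratio is at most $N/(K(j+2))$, which is below one for $j\ge J$. The same
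bound gives $\gamma_j\le\binom N2(N/K)^{j-1}/(j-1)!$.

(ii) For $j\le j_-$ we have $j+1\le0.11N$ and $K(j+2)\le0.12N$. The ratio is
then at least $0.89/(0.12e)>2$. For $j\ge j_+$ we have $K(j+1)\ge3N/4$. The
ratio is then at most $1/3$ if $K=1$, and at most $\frac43\cdot\frac23=\frac89$
if $K\ge2$. So the terms outside $[j_-,j_+]$ sum to at most
$\gamma_{j_-}+8\gamma_{j_+}$.

(iii) For $j\le J$, write
$\gamma_j=K\frac{N-j}{j+1}\prod_{t=0}^{j-1}\frac{N-t}{Kj-t}$. Each factor of the
product lies between $N/(Kj)$ and $N/((K-1)j)$. The upper bound follows from
$(x/j)^j\le e^{x/e}$ and $J\le N/K$. The lower bound is trivial if $N<eK$.
Otherwise it follows from the term $j=\lfloor N/(eK)\rfloor$.
\end{proof}

\section{Proof of the Code Lemma}
\label{app:codes}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Let $k=\lfloor m/(20r^2\log r)\rfloor$, and let $M$ be a uniform $k\times m$
matrix over $\mathbb F_r$. Define
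\[
C_b=\{uM:u\in\mathbb F_r^k,\ (u_1,u_2)=(1-b,b)\}.
\]
Linearly independent messages $u$ have independent uniform codewords. We show
that each property fails with probability $o(1)$ as $m\to\infty$.

(C1) A fixed nonzero vector is orthogonal to the last $k-2$ rows of $M$ with
probability $r^{2-k}$. At most $(er/\alpha)^{\alpha m}$ vectors have weight at
most $\alpha m$. This number is $o(r^k)$ when $\alpha=\alpha(r)$ is small
enough. So with probability $1-o(1)$, any set of at most $\alpha m$ columns of
these rows is linearly independent. This implies (C1).

(C2) A message for $C_0$ and a message for $C_1$ are linearly independent. Each
position therefore has $z_g=0\ne z'_g$ independently, with probability at least
$3/(4r)$. By Hoeffding's inequality, a given pair violates (C2) with probability
at most $e^{-m/(8r^2)}$. There are at most $r^{2k}\le e^{m/(10r^2)}$ pairs.

(C3) We use the argument of \citet{zp1981}. Let $t=\lceil5r^2\log r\rceil$. Fix
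$y$ and $t$ linearly independent messages. By Hoeffding's inequality, all $t$
codewords agree with $y$ in at most $m/(2r)$ positions with probability at most
$e^{-tm/(2r^2)}$. A union bound over the at most $r^{m+kt}$ choices gives
failure probability at most $r^{-m}$. Outside this event, for every $y$, the
messages whose codewords have such low agreement span a space of dimension less
than $t$. Hence (C3) holds with $L=r^t$.
\end{proof}

\end{document}
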